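# Sharp Error Bounds for Physics-Informed Neural Networks without Regularity of the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-Informed Neural Networks (PINNs) are trained on an averaged residual, although one often needs a bound on their maximum error. For elliptic equations in dimension $d$, Peng, Zhou, Zhang and Yao bounded this error by the power $1/(d+1)$ of the expected losses, assuming a Lipschitz residual. We first find the optimal exponents under their assumptions. We then prove a bound that assumes no continuity of the residual or of the coefficients, covers Bellman and Isaacs equations, and uses the training loss at finitely many points. If the error has Hölder smoothness $s>2$, then $n$ random interior points contribute $O(n^{-(s-2)/d})$. This order is optimal even for Poisson's equation. We also determine the critical exponent of the $L^p$ loss for every $s>2$, every $p$, and every value of Pucci's ellipticity constant.

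*Keywords:* PINN, error bound, training loss, measurable coefficients, elliptic equations

## 1. Introduction

Neural networks are now a common tool for approximating solutions of partial differential equations. For the problem

$$\mathcal L[u]=q\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=\tilde u\ \text{ on }\partial\Omega,\tag{1}$$

a PINN [1] is a network $F$ trained to reduce a boundary loss and a PDE loss,

$$\delta_1=\|F-\tilde u\|_{L^p(\nu)},\qquad \delta_2=\|\mathcal L[F]-q\|_{L^p(\mu)}.\tag{2}$$

Here $\nu$ and $\mu$ are probability measures on $\partial\Omega$ and $\Omega$. Uniform distributions give the *expected losses*, and empirical measures give the *training losses*.

Peng, Zhou, Zhang and Yao [2, Theorem 2.4] treated linear elliptic operators and expected losses with $p=1$. Assuming that $F$, $\mathcal L[F]$, $u$ and $q$ are Lipschitz, they bounded $\sup_\Omega|F-u|$ by a quantity of order $\delta_1^{1/(d+1)}+\delta_2^{1/(d+1)}$ for small losses. Shin, Darbon and Karniadakis [3] proved uniform convergence for a training loss penalized by a Hölder seminorm of $\mathcal L[F]$, and [4] carries this approach to fully nonlinear equations. Estimates in Sobolev norms appear in [5, 6]. Bonito, DeVore, Petrova and Siegel [7] obtained optimal $H^1$ rates from point values for Poisson's equation.

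The usual route to high-order bounds at scattered points applies a sampling inequality [8] to the residual, which must then be smooth. For rough coefficients or Bellman and Isaacs operators, the residual need not be smooth even when $F$ and $u$ are analytic. Finite element methods for rough problems use the Cordes condition [9], monotone discretizations [10], or an integrated residual and the Aleksandrov–Bakelman–Pucci (ABP) estimate [11].

We show that smoothness of the residual is unnecessary. Near a point where a suitable barrier touches the error, the residual is comparable to the Hessian of the error on a whole ball, up to a Taylor remainder. The training points cannot miss this ball. We combine this observation with the sharp ABP estimate conjectured by Pucci [12] and proved in [13, 14, 15].

Our contributions are the following.

1. Under the assumptions of [2], the exponents $1/(d+1)$ improve to $1/d$ on the boundary and $2/(d+1)$ in the interior. Both are optimal (Theorem 2.3). This part is a short combination of known estimates.
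2. Our main result, Theorem 2.5, bounds the maximum error by the training losses, with optimal sampling order and with exponents up to the critical ones. These exponents tend to $1$ as the smoothness grows. To our knowledge, no such bound was available for discontinuous coefficients of arbitrary ellipticity.
3. Minimizers of a regularized training loss converge uniformly, also when the solution has only Sobolev regularity (Corollary 2.6).

Section 2 proves the bounds. Section 3 shows their sharpness on four model problems, and Section 4 concludes.

## 2. Methodology

Subsection 2.1 describes the setting and constructs barriers. Subsection 2.2 contains the error bounds.

### 2.1. Operators, Training Points and Barriers

Throughout, $d\ge2$, $1\le p<\infty$, and $\Omega$ is a bounded Lipschitz domain. We write $B(x,t)$ for an open ball and $|X|$ for the operator norm of a matrix. For $s>0$ and $m=\lceil s\rceil-1$, let $\mathcal C^s$ be the space of restrictions to $\bar\Omega$ of functions in $C^{m,s-m}(\mathbb R^d)$, with the quotient norm $\|\cdot\|_s$. Networks with smooth activations belong to every $\mathcal C^s$, as do the dictionary networks of [2] with smooth word functions.

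For $K\ge1$, let $\mathcal A_K$ be the set of symmetric matrices with $A\ge I$ and $\operatorname{tr}A\le d-1+K$. Put

$$\mathcal P_K(X)=\min_{A\in\mathcal A_K}\operatorname{tr}(AX)=\operatorname{tr}X+(K-1)\min\{\lambda_{\min}(X),0\}.$$

This function is nondecreasing, positively homogeneous and superadditive, and $\mathcal P_K(X)\le d|X|$.

Fix $b_0\ge0$. We call $\mathcal L[w]=H(x,w,Dw,D^2w)$ **$K$-elliptic** if $H$ is Borel measurable and

$$H(x,z,\xi,X)-H(x,z',\xi',X')\ge\mathcal P_K(X-X')-b_0|\xi-\xi'|\quad\text{whenever }z\le z'.$$

The class contains the following operators.

- **Linear operators** $\operatorname{tr}(AD^2w)+b\cdot Dw+cw$ with $A(x)\in\mathcal A_K$, $|b|\le b_0$ and $c\le0$. Every uniformly elliptic matrix field takes values in some $\mathcal A_K$ after multiplication by a constant.
- **Bellman and Isaacs operators**, since the condition is preserved by adding functions of $x$ and by taking finite-valued infima and suprema.

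Write $r=\mathcal L[F]-q$. If $u$ solves (1) classically, then each of the functions $v=\pm(F-u)$ satisfies

$$\mathcal P_K(D^2v)-b_0|Dv|\le|r|\quad\text{on }\{v\le0\}.\tag{3}$$

We say that $(\nu,\mu)$ has **resolution** $(h_1,h_2)\in[0,1]^2$, with constant $\gamma>0$, if

$$\begin{aligned}\nu(B(x,t))&\ge\gamma t^{d-1}&&\text{for }x\in\partial\Omega,\ h_1\le t\le1,\\ \mu(B(x,t))&\ge\gamma t^{d}&&\text{for }B(x,t)\subset\Omega,\ t\ge h_2.\end{aligned}\tag{4}$$

Uniform distributions have resolution $(0,0)$. For $n_1$ boundary points and $n_2$ interior points placed quasi-uniformly, one can take $h_1\asymp n_1^{-1/(d-1)}$ and $h_2\asymp n_2^{-1/d}$.

The ellipticity enters our exponents through

$$\beta=\min\Big\{2,\,1+\frac{d-1}{K}\Big\}\in(1,2],\qquad p_*(K)=\frac d\beta .$$

**Theorem 2.1 (Sharp ABP estimate [13, 14, 15]).** *Let $U$ be a ball, let $A:U\to\mathcal A_K$ be measurable, and let $k>p_*(K)$. Every $w\in C^2(U)\cap C(\bar U)$ vanishing on $\partial U$ satisfies*
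$$\sup_U|w|\le C(d,K,k,U)\,\|\operatorname{tr}(AD^2w)\|_{L^k(U)}.$$

For $d=2$ this is due to Astala, Iwaniec and Martin [13]. For $d\ge3$ it is due to Chen, Trudinger and Wang [14, Theorem 1.1] and, independently, Hung and Wu [15, Theorem 1.1]. Their statements apply to $A/\operatorname{tr}A$, which has trace one and is at least $I/(d-1+K)$.

**Lemma 2.2.** *Let $k>p_*(K)$ and $b_1\ge0$. Let $f\ge0$ be bounded and upper semicontinuous on $\bar\Omega$, and let $E>\|f\|_{L^k(\Omega)}$. Then some $W\in C^2(\bar\Omega)$ satisfies*
$$0\le W\le CE,\qquad \mathcal P_K(D^2W)-b_1|DW|>f\quad\text{on }\bar\Omega,$$
*where $C$ depends only on $\Omega,K,k,b_1$.*

*Proof.* Take a ball $U\supset\bar\Omega$. The zero extension of $f$ is a decreasing limit of continuous functions, and $|\partial\Omega|=0$. It therefore has a smooth majorant $g$ on $\bar U$ with $\|g\|_{L^k(U)}<E$.

By the Evans–Krylov theory [16, Chapter 17], the Bellman equation $\mathcal P_K(D^2w)=g/E$ has a solution $w\in C^2(U)\cap C(\bar U)$ vanishing on $\partial U$. This solution is subharmonic, and it solves a linear equation with measurable coefficients in $\mathcal A_K$. Theorem 2.1 gives $-C_1\le w\le0$.

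The operator $\mathcal G[w]=\mathcal P_K(D^2w)-b_1|Dw|$ is superadditive, and
$$\mathcal G[e^w]\ge e^w\big(g/E+|Dw|^2-b_1|Dw|\big)\ge e^{-C_1}g/E-b_1^2.$$
After a translation, $x_1\ge0$ on $\Omega$. Then $\psi=e^{(b_1+1)x_1}$ satisfies $\mathcal G[\psi]\ge1$, and we take $W=e^{C_1}E\big(e^w+(b_1^2+1)\psi\big)$. ∎

### 2.2. Error Bounds of PINNs

We begin with Lipschitz residuals. Case (1) below with $p=1$ is the setting of [2, Theorem 2.4], after normalizing the lower ellipticity bound.

**Theorem 2.3 (Lipschitz residuals).** *Let $\nu,\mu$ be uniform. Let $F,u\in C^2(\Omega)\cap C(\bar\Omega)$, where $u$ solves (1), and suppose that $F-u$ and $r$ are $l$-Lipschitz. Put $a_1=p/(p+d-1)$, and assume one of the following:*

1. *$\mathcal L$ is linear with $A\ge I$, $|b|\le b_0$, $c\le0$, and $a_2=\min\{1,2p/(p+d)\}$;*
2. *$\mathcal L$ is $K$-elliptic, $0<a_2\le1$, and $a_2<(1+\beta)p/(p+d)$.*

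*Then*
$$\sup_\Omega|F-u|\le C\big(\delta_1+l^{1-a_1}\delta_1^{a_1}+\delta_2+l^{1-a_2}\delta_2^{a_2}\big),$$
*where $C$ depends only on $\Omega,p,b_0$ and, in case (2), on $K,a_2$.*

*Proof.* Let $S=\sup|r|$. As in [2, Lemma 2.3], $|r|\ge S/2$ on a set of measure at least $c\min\{1,S/l\}^d$. Hence
$$S\le C\big(\delta_2+l^{d/(p+d)}\delta_2^{p/(p+d)}\big).$$
The same argument in dimension $d-1$ gives $\sup_{\partial\Omega}|F-u|\le C(\delta_1+l^{1-a_1}\delta_1^{a_1})$. By Hölder's inequality,
$$\|r\|_{L^k(\Omega)}\le C(\delta_2+l^{1-a}\delta_2^a)\quad\text{for }0<a\le\min\Big\{1,\frac{(1+d/k)p}{p+d}\Big\}.$$

It remains to show that $\sup_\Omega|F-u|\le\sup_{\partial\Omega}|F-u|+C\|r\|_{L^k}$ for a suitable $k$. In case (1) this is the classical ABP estimate [16, Theorem 9.1], with $k=d$.

In case (2), take $k>p_*(K)$ close to $p_*(K)$, and apply Lemma 2.2 with $f=|r|$ and $b_1=b_0$. For $v=\pm(F-u)$, inequality (3) prevents $v-W$ from having an interior minimum at a point where $v\le0$. Hence $v\ge-\sup_{\partial\Omega}|v|-\sup W$. Let $E\downarrow\|r\|_{L^k}$. ∎

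We now drop all continuity assumptions on $r$. The next lemma takes their place. It uses contact points and compactness in the manner of [17], and it depends on the barrier being a subsolution for a strictly larger class of operators.

**Lemma 2.4.** *Let $s>2$ and $K'>K\ge1$. There is $\kappa=\kappa(d,s,K,K')\in(0,1)$ with the following property. Let $\|v\|_s\le1$, let $\bar B=\bar B(x,\rho)\subset\Omega$, and put $N=\max_{\bar B}|D^2v|$. Suppose that*

1. *$W\in C^2(\bar B)$ and $\mathcal P_{K'}(D^2W)\ge0$;*
2. *$v-W$ attains its minimum over $\bar B$ at $x$;*
3. *$\rho^{s-2}<\kappa N$.*

*Then $\mathcal P_K(D^2v)\ge\kappa N$ on some ball of radius $\kappa\rho$ contained in $B(x,\rho)$.*

*Proof.* Suppose there is a counterexample for each $\kappa=1/j$. Add a constant to $W$ so that $W(x)=v(x)$. Subtract the tangent plane of $v$ at $x$ from both functions, rescale the ball to $B_1=B(0,1)$, and divide by $N\rho^2$. We obtain $v_j,W_j$ with
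$$W_j\le v_j,\quad v_j(0)=W_j(0)=0,\quad Dv_j(0)=0,\quad \max_{\bar B_1}|D^2v_j|=1,\quad \mathcal P_{K'}(D^2W_j)\ge0.$$

By assumption (3) of the lemma, the $(s-m)$-Hölder seminorm of $D^mv_j$ tends to zero, where $m=\lceil s\rceil-1\ge2$. Thus $v_j$ differs from its Taylor polynomial of degree $m$ by $o(1)$ in $C^2(\bar B_1)$. These polynomials are bounded. Along a subsequence, $v_j$ therefore converges in $C^2(\bar B_1)$ to a polynomial $P$ with $D^2P\not\equiv0$.

We have $\mathcal P_K(D^2P)\le0$ in $B_1$, since otherwise the conclusion would hold for large $j$. If $X\ne0$ and $\mathcal P_K(X)\le0$, then $\lambda_{\min}(X)<0$, and so $\mathcal P_{K'}(X)<0$. Consequently
$$g:=-\mathcal P_{K'}(D^2P)$$
is nonnegative, and positive wherever $D^2P\ne0$. A nonzero polynomial cannot vanish on an open set. Hence $g\ge g_0>0$ on some ball $B(y,t)$ with $|y|<1/4$ and $t<1/2$.

On $U=B(y,1/2)$ define $\phi(z)=\tau\big(e^{-L|z-y|^2}-e^{-L/4}\big)$. Then
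$$\mathcal P_{K'}(D^2\phi)\ge\tau e^{-L|z-y|^2}\big(4L^2|z-y|^2-2L(d-1+K')\big).$$
Choose $L$ so large that the right side is positive for $|z-y|\ge t$. Then choose $\tau>0$ so small that it exceeds $-g_0$ everywhere. We get $\mathcal P_{K'}(D^2\phi)>-g$ in $U$, $\phi=0$ on $\partial U$, and $\phi(0)>0$.

By superadditivity, $\mathcal P_{K'}(D^2(W_j+\phi))>\mathcal P_{K'}(D^2P)$ in $U$. Thus $P-W_j-\phi$ has no interior minimum, and
$$-\phi(0)\ge\min_{\partial U}(P-W_j)\ge\min_{\partial U}(P-v_j)\longrightarrow0.$$
This contradicts $\phi(0)>0$. ∎

**Theorem 2.5 (Error bounds from the training loss).** *Let $s>2$, and put*
$$\theta_1=\frac{s}{s+(d-1)/p},\qquad \theta_*=\frac{s-2+\beta}{s-2+d/p}.$$
*Fix $\theta_2\in(0,1]$ with $\theta_2<\theta_*$. Let $\mathcal L$ be $K$-elliptic. Let $F,u\in C^2(\Omega)\cap C(\bar\Omega)$, where $u$ solves (1) and $\|F-u\|_s\le M$.*

1. *If $(\nu,\mu)$ has resolution $(h_1,h_2)$, then*
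$$\sup_\Omega|F-u|\le C\Big(M^{1-\theta_1}\delta_1^{\theta_1}+M^{1-\theta_2}\delta_2^{\theta_2}+Mh_1^{s}+Mh_2^{s-2}\Big),\tag{5}$$
*where $C$ depends only on $\Omega,K,b_0,s,p,\theta_2,\gamma$.*

2. *Let $\nu,\mu$ be the empirical measures of $n_1,n_2\ge2$ independent uniform points, and let $0<\eta<1$. With probability at least $1-\eta$, inequality (5) holds simultaneously for all such $\mathcal L,u,F,M$ with*
$$h_1=(\log n_1/n_1)^{1/(d-1)},\qquad h_2=n_2^{-1/d}.$$
*The constant then depends on $\eta$ instead of $\gamma$.*

*Proof.* Write $\sigma=s-2$. Choose $k\in(p_*(K),d]$ with $k\ne p$, so close to $p_*(K)$ that
$$\theta_2\le\frac{\sigma+d/k}{\sigma+d/p}.\tag{6}$$
Choose $K'>K$ with $p_*(K')<k$, and take $\kappa$ from Lemma 2.4.

We use the equation only through (3), which is homogeneous in $(v,r)$, so we may assume $M=1$. Then $\varepsilon:=\sup|F-u|\le1$, and we may assume $\varepsilon>0$ and $\delta_2\le1$. Choose the sign of $v=\pm(F-u)$ so that $\min v=-\varepsilon$. We also assume $h_2>0$, since the case $h_2=0$ follows by a limit.

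Suppose that (4) holds. Call $\varrho:\bar\Omega\to(0,h_2/\kappa]$ a *radius function* if it is upper semicontinuous, takes finitely many values, and satisfies
$$\mu(B')\ge\gamma(\kappa\varrho(x))^d\quad\text{for every ball }B'\subset B(x,\varrho(x))\cap\Omega\text{ of radius }\kappa\varrho(x).\tag{7}$$
Steps 1–3 show that, for every radius function,
$$\varepsilon\le C(\delta_1^{\theta_1}+h_1^s+E),\qquad E:=\delta_2^{\theta_2}+h_2^{s-1}+\|\varrho^\sigma\|_{L^d(\Omega)}.\tag{8}$$
The constant function $\varrho=h_2/\kappa$ then gives part (1).

*Step 1: the boundary.* Let $t=\varepsilon^{1/s}$ and $x\in\bar\Omega$. Let $T$ be the Taylor polynomial of $v$ at $x$ of degree $\lceil s\rceil-1$. Since $|v(y)-T(y)|\le C|y-x|^s$, we have $|T|\le C\varepsilon$ on $B(x,t)\cap\Omega$. This set contains a ball of radius $ct$. Equivalence of norms on polynomials gives $|DT|\le C\varepsilon/t$ on $B(x,t)$.

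Hence there is a constant $0<c_1\le\kappa/(4b_0+4)$ such that
$$|v(x)-v(y)|\le\varepsilon/8\quad\text{for }x,y\in\bar\Omega,\ |x-y|\le\ell:=c_1\varepsilon^{1/s}.\tag{9}$$

Suppose $|v(x)|\ge\varepsilon/4$ at some $x\in\partial\Omega$. If $\ell<h_1$, then $\varepsilon\le Ch_1^s$. Otherwise (4) and (9) give $\delta_1^p\ge\gamma(\varepsilon/8)^p\ell^{d-1}$, that is, $\varepsilon\le C\delta_1^{\theta_1}$. In both cases (8) holds. We may therefore assume $|v|<\varepsilon/4$ on $\partial\Omega$.

*Step 2: contact points.* Put $b_1=4d(b_0+1)/\kappa$ and
$$g_\rho(x)=\Big(\rho^{-d}\int_{\bar B(x,\rho)\cap\Omega}|r|^p\,d\mu\Big)^{1/p}.$$
Suppose that $f\ge0$ and $W\in C^2(\bar\Omega)$ satisfy
$$0\le W\le\varepsilon/2,\qquad \mathcal P_{K'}(D^2W)-b_1|DW|>f.$$
Let $x_0$ minimize $v-W$ on $\bar\Omega$. We claim that
$$f(x_0)<C_0\big(\rho^\sigma+g_\rho(x_0)\big)\tag{10}$$
for every $\rho\le\ell$ such that $\rho=\varrho(x_0)$ or $\rho\ge h_2/\kappa$. Here $C_0$ depends only on $d,p,\kappa,\gamma$.

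Indeed, $v(x_0)\le-\varepsilon/2$. By (9), the ball $\bar B(x_0,\ell)$ misses $\partial\Omega$, so it lies in $\Omega$, and $v<0$ on it. Let $N=\max_{\bar B(x_0,\rho)}|D^2v|$. At $x_0$ we have $Dv=DW$ and $D^2v\ge D^2W$, whence
$$f(x_0)+b_1|Dv(x_0)|<\mathcal P_{K'}(D^2v(x_0))\le dN.\tag{11}$$
If $\kappa N\le\rho^\sigma$, this proves (10).

Otherwise Lemma 2.4 gives a ball $B'\subset B(x_0,\rho)$ of radius $\kappa\rho$ on which $\mathcal P_K(D^2v)\ge\kappa N$. On that ball, (11) also gives
$$b_0|Dv|\le b_0(d/b_1+\rho)N\le\kappa N/2.$$
By (3), $|r|\ge\kappa N/2$ at every point of $B'$. By (4) or (7),
$$g_\rho(x_0)^p\ge\gamma\kappa^d(\kappa N/2)^p.$$
Together with (11), this proves (10).

*Step 3: choice of the barrier.* Let $R=\max\{h_2/\kappa,\ \delta_2^{1/(\sigma+d/p)}\}$. Then $\delta_2\le R^{\sigma+d/p}$, so $g_R\le R^\sigma$. Since $R\le1/\kappa$ and $1\le d/k<2$, inequality (6) yields
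$$R^s\le CR^{\sigma+d/k}\le CE.\tag{12}$$

Let $g$ be the maximum of $g_\rho$ over the finitely many values $\rho$ of $\varrho$. It is upper semicontinuous. The Hardy–Littlewood inequality for the finite measure $|r|^p\mu$ gives $|\{g>t\}|\le C(\delta_2/t)^p$ for all $t>0$. Integrating in $t$, we find
$$\|\min\{g,2R^\sigma\}\|_{L^k(\Omega)}\le\begin{cases}C\delta_2,&k<p,\\ CR^{\sigma(1-p/k)}\delta_2^{p/k}\le CR^{\sigma+d/k},&k>p.\end{cases}$$
The upper semicontinuous function
$$f=C_0\big(\varrho^\sigma+\min\{g,2R^\sigma\}\big)$$
therefore satisfies $\|f\|_{L^k}\le CE$. Lemma 2.2, applied with $K'$ and $b_1$, gives a barrier $W$ for $f$ with $0\le W\le CE$.

Suppose $\varepsilon\ge C_2E$ for a sufficiently large constant $C_2$. Then $W\le\varepsilon/2$, and (12) gives $\varrho\le R\le\ell$. Applying (10) with $\rho=\varrho(x_0)$ and with $\rho=R$, we obtain
$$f(x_0)<C_0\big(\varrho(x_0)^\sigma+g(x_0)\big)\qquad\text{and}\qquad f(x_0)<2C_0R^\sigma.$$
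These two inequalities contradict the definition of $f$. This proves (8).

*Step 4: random points.* We avoid a logarithm by averaging a local radius, an idea used by Krieg and Sonnleitner [18] for Sobolev approximation.

Put $t_j=2^jn_2^{-1/d}$ for $j\ge0$. At level $j$, take a grid of closed cubes of diameter $t_j/2$. Every ball of radius $t_j$ contains one of them. Call a cube $Q\subset\Omega$ *deficient* if $\mu(Q)<|Q|/(2|\Omega|)$, and let $Z_j$ count the deficient cubes at level $j$. Chernoff's inequality gives
$$\mathbb E Z_j\le Ct_j^{-d}\exp(-c2^{jd}).\tag{13}$$

Let $J$ be the least index with $2^{Jd}\ge C_\eta\log n_2$. If $C_\eta$ is large, then with probability at least $1-\eta/3$ we have $Z_j=0$ for all $j\ge J$. On this event, $\mu$ satisfies (4) with $h_2=t_J\le C(\log n_2/n_2)^{1/d}$ and $\gamma=\gamma(\Omega)$.

Define $\varrho(x)=t_j/\kappa$, where $j$ is the least index such that $\bar B(x,t_j/\kappa)$ meets no deficient cube of level $j$. Then $j\le J$, and (7) holds. The set $\{\varrho>t_j/\kappa\}$ is closed and has measure at most $Ct_j^dZ_j$. Hence $\varrho$ is a radius function, and
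$$\int_\Omega\varrho^{\sigma d}\,dx\le Cn_2^{-\sigma}\Big(1+\sum_{j\ge0}2^{j\sigma d}t_j^dZ_j\Big).$$
By (13), the sum has bounded expectation. Outside a further event of probability $\eta/3$, we thus have $\|\varrho^\sigma\|_{L^d}\le Cn_2^{-\sigma/d}$. Also $t_J^{s-1}\le Cn_2^{-\sigma/d}$.

For each dyadic $t\le1$, cover $\partial\Omega$ by $Ct^{1-d}$ balls of radius $t/4$ centered on it. Each meets $\partial\Omega$ in surface measure at least $ct^{d-1}$. The same Chernoff and union bounds show that, with probability at least $1-\eta/3$, the measure $\nu$ satisfies (4) with $h_1=C(\log n_1/n_1)^{1/(d-1)}$.

If this $h_1$ or $t_J$ exceeds $1$, then $n_1$ or $n_2$ is bounded, and the claim follows from $\varepsilon\le1$. Otherwise (8) gives part (2). The events used do not depend on $\mathcal L$, $u$ or $F$. ∎

Three comments on Theorem 2.5 are in order.

- For training losses, the coefficients matter only at the training points. They may vary arbitrarily within the ellipticity class from one point to the next.
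- The bound is linear in $\delta_2$ when $p>p_*(K)$. For the usual choice $p=2$, this covers every $K$ in dimension two and $K<4$ in dimension three.
- The hypotheses of Theorems 2.3 and 2.5 are not nested. The second asks for more smoothness of $F-u$ and for none of $r$.

The smoothness of $u$ can also be removed if that of the network is penalized. Take $n_1=n_2=n$ random points, put $\lambda=n^{-(s-2)/d}$, and define
$$\mathcal J(F)=\lambda^{1-1/\theta_1}\delta_1(F)+\lambda^{1-1/\theta_2}\delta_2(F)+\lambda\|F\|_s.$$
Let $F_n$ be a tanh network with $\mathcal J(F_n)\le\inf\mathcal J+\lambda$, where the infimum is over tanh networks of unrestricted width.

**Corollary 2.6.** *Let $\mathcal L$ be $K$-elliptic, with $H$ Lipschitz in $(z,\xi,X)$ uniformly in $x$. Each of the following bounds holds with probability at least $1-\eta$, with $C$ independent of $n$.*

1. *If $u\in\mathcal C^s$ solves (1), then $\sup_\Omega|F_n-u|\le Cn^{-(s-2)/d}$.*
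2. *Let $p>p_*(K)$ and $\theta_2=1$. If $u\in W^{2+\alpha,p}(\Omega)$ solves (1) almost everywhere and $0\le\alpha\le s-2$, then*
$$\sup_\Omega|F_n-u|\le Cn^{-\frac\alpha d\cdot\frac{s-2}{s-2+d/p}}.$$

*In case (2), $\sup_\Omega|F_n-u|\to0$ in probability even when $\alpha=0$.*

*Proof.* For $G\in\mathcal C^s$, apply Theorem 2.5(2), with $\eta/2$, to the problem whose exact solution is $G$. The triangle inequality and Young's inequality $M^{1-\theta}\delta^\theta\le\lambda M+\lambda^{1-1/\theta}\delta$ give
$$\sup|F_n-G|\le C\big(\mathcal J(F_n)+\mathcal J(G)\big).$$
Tanh networks approximate a smooth function and any finite number of its derivatives uniformly on compact sets [19, Theorem 4.1]. Hence $\inf\mathcal J\le\mathcal J(G)$ for smooth $G$, and
$$\sup|F_n-u|\le\sup|G-u|+C\big(\mathcal J(G)+\lambda\big)\quad\text{for all }G\in C^\infty(\mathbb R^d).\tag{14}$$

For (1), let $G$ run through mollifications of an extension of $u$. They are bounded in $\mathcal C^s$ and converge to $u$ in $C^2(\bar\Omega)$, so (14) gives the bound $C\lambda$.

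For (2), note that $p>d/2$. Extend $u$ to $\mathbb R^d$ and put $\tau=\lambda^{1/(s-2+d/p)}$. Let $u_\tau$ be the smooth Fourier truncation of $u$ at frequency $1/\tau$. The Jackson and Bernstein inequalities give
$$\|u-u_\tau\|_{W^{j,p}}\le C\tau^{2+\alpha-j}\quad(j=0,1,2),$$
$$\|u-u_\tau\|_{L^\infty}+\tau^s\|u_\tau\|_s\le C\tau^{2+\alpha-d/p}.$$
The multiplicative trace inequality then gives $\|u-u_\tau\|_{L^p(\partial\Omega)}\le C\tau^{2+\alpha-1/p}$. Consequently the seminorm
$$S_\tau(u)=\|u-u_\tau\|_{L^\infty}+\tau^{-(d-1)/p}\|u-u_\tau\|_{L^p(\partial\Omega)}+\|u-u_\tau\|_{W^{2,p}}+\lambda\|u_\tau\|_s$$
is at most $C\tau^\alpha\|u\|_{W^{2+\alpha,p}}$.

Since $\lambda\ge\tau^s$, we have $\lambda^{1-1/\theta_1}\le\tau^{-(d-1)/p}$. The function $u_\tau$ does not depend on the sample, so $\mathbb E\mathcal J(u_\tau)\le CS_\tau(u)$. Markov's inequality and (14) prove the rate.

Finally, the seminorms $S_\tau$ are uniformly bounded on $W^{2,p}(\mathbb R^d)$ and tend to zero on $C_c^\infty$. By density, $S_\tau(u)\to0$ for every $u\in W^{2,p}$. ∎

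## 3. Analytical Examples

We test the bounds on four problems with prescribed ground truths. In each, $\Omega=B(0,1)$ and $F$ is the zero network, so the error is $|u|$. The losses are expected losses except in Subsection 3.3. The parameter $h$ lies in $(0,1/2]$.

### 3.1. Laplace's Equation

The Laplacian is $K$-elliptic for every $K$. The function $\Psi(y)=(y_1^2-y_2^2)/|y|^{d+2}$ is harmonic away from the origin, and $|\Psi(y)|\le|y|^{-d}$. For $s\ge1$, take the ground truth
$$u(x)=h^s\,\Psi\Big(\frac{x-(1+h)e_1}{h}\Big).$$
Then
$$\|u\|_s\le C,\qquad u(e_1)=h^s,\qquad\delta_2=0,\qquad\delta_1\le Ch^{s+(d-1)/p}.$$
Letting $h\to0$ shows that $\theta_1$ cannot be increased in Theorem 2.5. The choice $s=1$ shows the same for $a_1$ in Theorem 2.3.

### 3.2. A Radial Equation

We use the classical radial operator behind Pucci's conjecture [12],
$$\mathcal L_K[w]=\Delta w+(K-1)\frac{x^{\mathsf T}D^2w\,x}{|x|^2},$$
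with the second term omitted at the origin. Put $\beta_0=1+(d-1)/K$, so that $\beta=\min\{2,\beta_0\}$. On functions of $t=|x|$, the operator acts as $Kt^{1-\beta_0}(t^{\beta_0-1}w')'$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. For $s>2$, define
$$\phi(t)=\int_0^t\chi(z)z^{1-\beta_0}\,dz,\qquad u(x)=h^s\big(\phi(|x|/h)-\phi(1/h)\big).$$
All derivatives of positive order of $\phi(|x|)$ are bounded, so $\|u\|_s\le C$. Moreover $q=\mathcal L_K[u]=h^{s-2}\psi(x/h)$ for a fixed smooth function $\psi$ of compact support. Thus
$$\delta_1=0,\qquad\delta_2\le Ch^{s-2+d/p},\qquad|u(0)|\ge ch^{s-2+\beta}.$$
Hence (5) fails for every $\theta_2>\theta_*$, already for this single operator. It fails for $\theta_2>1$ as well, as one sees by multiplying a fixed $u$ by a small constant.

For $s=3$, both $u$ and $q$ are Lipschitz uniformly in $h$. The threshold $(1+\beta)p/(p+d)$ in Theorem 2.3(2) is therefore sharp. Since $\beta\to1$ as $K\to\infty$, the exponent $a_2$ in Theorem 2.3(1) is optimal for that class, even if the constant may depend on the operator.

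### 3.3. Poisson's Equation with Finitely Many Points

The following bump construction is standard in optimal recovery; compare [7]. Fix any $n_2$ interior points. For some $h\asymp n_2^{-1/d}$, the ball $B(0,1/2)$ contains $n_2$ disjoint balls $B(y_i,h)$ free of these points. Fix a nonzero $\zeta\in C_c^\infty(B(0,1))$ with $\zeta\ge0$, and solve
$$\Delta u=h^{s-2}\sum_i\zeta\big((x-y_i)/h\big),\qquad u=0\ \text{ on }\partial\Omega.$$

Both training losses vanish. The Green function with pole $0$ is bounded below on $B(0,1/2)$, so $|u(0)|\ge cn_2^{-(s-2)/d}$. Schauder estimates give $\|u\|_{s'}\le Ch^{s-s'}$ for every noninteger $s'>2$. Interpolating between two such values gives $\|u\|_s\le C$.

Similarly, any $n_1$ boundary points miss a cap of radius $h\asymp n_1^{-1/(d-1)}$. The harmonic extension of a bump of height $h^s$ on this cap has zero training losses and, by the same argument, bounded $\mathcal C^s$ norm.

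Both sampling orders in (5) are therefore optimal. Since $u$ and $-u$ produce the same data, no method using only these point values has a better order uniformly on the unit ball of $\mathcal C^s$.

### 3.4. An Equation with Oscillating Coefficients

We finally show that smoothness $s<2$ is insufficient when $p<d/\beta_0$. This includes $p=1$ for every $K>1$. The construction is a simple relative of those in [14, 20].

Let $U$ be radial with $U(1)=1/2$ and $U'(t)=\min\{\tau^{-\beta_0}t,\ t^{1-\beta_0}\}$, where $0<\tau<1$. Then $U-|x|^2/2\in W_0^{2,p}(\Omega)$ and
$$\int_\Omega|\mathcal L_K[U]|^p\,dx=C\tau^{d-\beta_0p}.$$
Given $\eta>0$, we can therefore find $\zeta\in C_c^\infty(\Omega)$ with $\int_\Omega|\mathcal L_K[|x|^2/2+\zeta]|^p\,dx<\eta$.

Fill $\Omega$, up to measure $\eta$, by finitely many disjoint balls $B(y_i,t_i)$ with $t_i\le h$. Use the translate of $\mathcal L_K$ centered at $y_i$ on the $i$-th ball, and $\Delta$ elsewhere. The smooth ground truth
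$$u(x)=\frac{|x|^2-1}{2}+\sum_it_i^2\,\zeta\Big(\frac{x-y_i}{t_i}\Big)$$
has $\delta_1=0$ and $\delta_2^p\le C\eta$. The sum has $\mathcal C^s$ norm at most $C(\zeta)h^{2-s}$. For small $h$, we get $\|u\|_s\le C$ and $|u(0)|\ge1/4$.

Thus no bound that is uniform over $K$-elliptic operators tends to zero with the losses in this range. In particular, Lipschitz continuity of $F$ and $u$ alone does not suffice.

## 4. Conclusion

We have determined the optimal exponents in the error bound of [2], and proved a bound in terms of the training loss that needs no regularity of the residual. For a given smoothness of the error, discontinuous coefficients and Bellman–Isaacs nonlinearities leave the optimal sampling order unchanged. They affect the critical exponent of the PDE loss only through $\beta$.

We have not decided whether the endpoint $\theta_2=\theta_*$ is attained when $\theta_*\le1$, nor the corresponding endpoint in Theorem 2.3(2). The constant in Lemma 2.4 comes from compactness and is not explicit. Corollary 2.6 does not bound the network size or the cost of optimization.

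## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686–707.

[2] W. Peng, W. Zhou, J. Zhang, W. Yao, Accelerating physics-informed neural network training with prior dictionaries, arXiv:2004.08151.

[3] Y. Shin, J. Darbon, G. E. Karniadakis, On the convergence of physics informed neural networks for linear second-order elliptic and parabolic type PDEs, Commun. Comput. Phys. 28 (2020) 2042–2074.

[4] A. Arakelyan, R. Barkhudaryan, Convergence of physics-informed neural networks for fully nonlinear PDE's, arXiv:2501.04013.

[5] Y. Jiao, Y. Lai, D. Li, X. Lu, F. Wang, Y. Wang, J. Z. Yang, A rate of convergence of physics informed neural networks for the linear second order elliptic PDEs, arXiv:2109.01780.

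[6] M. Zeinhofer, R. Masri, K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks, arXiv:2311.00529.

[7] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.

[8] F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, Math. Comp. 74 (2005) 743–763.

[9] I. Smears, E. Süli, Discontinuous Galerkin finite element approximation of nondivergence form elliptic equations with Cordès coefficients, SIAM J. Numer. Anal. 51 (2013) 2088–2106.

[10] R. H. Nochetto, W. Zhang, Discrete ABP estimate and convergence rates for linear elliptic equations in non-divergence form, arXiv:1411.6036.

[11] N. T. Tran, Finite element approximation for uniformly elliptic linear PDE of second order in nondivergence form, Math. Comp. 94 (2025).

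[12] C. Pucci, Operatori ellittici estremanti, Ann. Mat. Pura Appl. (4) 72 (1966) 141–170.

[13] K. Astala, T. Iwaniec, G. Martin, Pucci's conjecture and the Alexandrov inequality for elliptic PDEs in the plane, J. Reine Angew. Math. 591 (2006) 49–74.

[14] S. Chen, N. S. Trudinger, X.-J. Wang, Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients, arXiv:2610.23596.

[15] J.-Y. Hung, N. Wu, Sharp $L^q$ estimate of adjoint problem and Pucci conjecture, arXiv:2610.19633.

[16] D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

[17] L. A. Caffarelli, X. Cabré, Fully Nonlinear Elliptic Equations, American Mathematical Society, 1995.

[18] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, IMA J. Numer. Anal. 44 (2024).

[19] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143–195.

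[20] K. Astala, D. Faraco, L. Székelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7 (2008) 1–50.
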